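# Randomized Belief Policies are Near-Optimal for Average-Reward POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

In a partially observable Markov decision process (POMDP), the agent's belief is its posterior over the hidden state. For finite-horizon and discounted objectives, the belief retains everything that the agent needs from its observations. For the long-run average objective, it has remained open whether a policy that depends only on the current belief can be near-optimal.

This work shows that it can, provided the policy may randomize. For every finite POMDP and every $\epsilon>0$, one map from beliefs to distributions over at most two actions is $\epsilon$-optimal from all initial beliefs. We make no ergodicity, communication or observability assumption. The proof establishes a modulus of continuity in mean for the long-run reward of a finite-memory policy, and then uses that modulus to remove the memory.

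We give three applications: pathwise guarantees when rewards are observed, guarantees for all long horizons at once, and Boolean combinations of reachability and safety objectives.

## 1 Introduction

An agent in a POMDP receives observations but does not see the state. The standard response is to track a *belief*, the conditional distribution of the state, and to choose each action from the belief alone. We call such a rule a *belief policy*. It has no clock and no other memory.

**Sufficiency of Beliefs.** Beliefs are sufficient statistics for finite-horizon control (Åström 1965), and belief policies are optimal for discounted rewards (Sondik 1978). For average reward, optimal belief policies are known under reachability or filter-stability conditions (Platzman 1980; Hsu, Chuang, and Arapostathis 2006). These conditions force the optimal value to be independent of the initial belief. General MDP theory does not remove them, because a countable MDP can fail to have any near-optimal stationary policy, even a randomized one (Ross 1971).

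**General POMDPs.** The known results for arbitrary POMDPs use policies with memory:

- Rosenberg, Solan, and Vieille (2002) proved that one history-dependent policy is near-optimal for all long horizons.
- Venel and Ziliotto (2016) made that policy deterministic and its guarantee pathwise.
- Chatterjee, Saona, and Ziliotto (2022) proved that finite memory suffices.

A finite-memory policy need not be a belief policy, since one belief can occur with several memory states. Chatterjee et al. record the following question as open (Remark 3.2 of their preprint): *Does every POMDP have $\epsilon$-optimal belief policies for the average reward?*

**Our Approach.** One step of our proof resembles the method of Yang, Littman, and Carbin (2023). They handle an infinite-horizon objective through its modulus of continuity: a horizon, the same for all inputs, beyond which the future matters little. The average reward has no such modulus. We show that its conditional expectation under a finite-memory policy has one *in mean*: a single horizon halves a bound on the remaining fluctuation, from every belief.

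This modulus reduces the infinite-horizon requirement "never lose the ability to earn $c$ per step" to a one-step drift condition. We then balance that condition against reward. The balancing follows Blackwell (1956) and Mertens and Neyman (1981), who tune a parameter by the shortfall in past payoffs. A belief policy cannot remember past payoffs, so we use the shortfall in *future* payoffs, which we define by a fixed point.

**Contributions.**

- We prove that every finite POMDP has a randomized belief policy that is $\epsilon$-optimal from all initial beliefs.
- We prove a modulus of continuity in mean for the long-run reward of finite-memory policies.
- We apply the theorem to three further criteria.

Chatterjee et al. work with deterministic policies and place the limit inferior inside the expectation. We answer their question for randomized policies under the classical criterion, which places it outside. When rewards are observed, we also meet their criterion. We do not prove that deterministic belief policies suffice, or that their criterion can be met when rewards are hidden.

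## 2 POMDPs and Objectives

This section fixes notation and states the one result about POMDPs that we cite.

### 2.1 Markov Processes

A *POMDP* has finite sets $S$, $A$ and $O$ of states, actions and observations, and rewards $r(s,a)\in[0,1]$. The matrix entry $P_{a,o}(s,s')$ is the probability that action $a$ in state $s$ leads to $s'$ and shows $o$. Probabilities and rewards need not be rational.

A belief is a row vector in $X=\Delta(S)$. For a vector $y$, write $|y|$ for the sum of its entries. From belief $x$, action $a$ shows $o$ with probability $|xP_{a,o}|$, and the next belief is $x'=xP_{a,o}/|xP_{a,o}|$. Put $r(x,a)=\sum_s x(s)r(s,a)$.

A *policy* maps histories of actions and observations to $\Delta(A)$. A *belief policy* is a function $\pi:X\to\Delta(A)$. Only countably many beliefs are reachable from a given one, so $\pi$ need not be measurable.

### 2.2 Objective

The value of a policy from initial belief $x$, and the optimal value, are
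$$V^\pi(x)=\liminf_{n}\ \mathbb E\Big[\frac1n\sum_{t<n}r(s_t,a_t)\Big],\qquad V^*(x)=\sup_\pi V^\pi(x),$$
where the supremum is over all policies. We will bound the pathwise quantity
$$\underline V^\pi(x)=\mathbb E\Big[\liminf_n\frac1n\sum_{t<n}r(x_t,a_t)\Big].$$
Fatou's lemma gives $\underline V^\pi\le V^\pi$.

### 2.3 Established Near-Optimal Policies

A *controller* has a finite set $M$ of memory states. In memory state $m$ it plays $a(m)$, and on observing $o$ it moves to $u(m,o)$.

**Theorem 1** (Rosenberg, Solan, and Vieille 2002; Venel and Ziliotto 2016; Chatterjee, Saona, and Ziliotto 2022). *For every $x$, the optimal $n$-step average values and the optimal normalized discounted values converge to $V^*(x)$. For every $\epsilon>0$, some controller has value at least $V^*(x)-\epsilon$ from $x$.*

A controller induces a finite Markov chain on $S\times M$. Its transition matrix is $N=\sum_oN_o$, where
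$$N_o\big((s,m),(s',m')\big)=P_{a(m),o}(s,s')\,\mathbf 1[m'=u(m,o)].$$
This chain has a *gain* vector $g$, with entries in $[0,1]$, and a *bias* vector $b$. They satisfy $Ng=g$ and $g+b=r+Nb$. After adding a constant to $b$, we may assume $0\le b\le B$ with $B\ge1$.

We identify a pair $(x,m)$ with the distribution on $S\times M$ that equals $x$ on $S\times\{m\}$, and extend $g$ and $b$ linearly. Let $\mathbb E_{x,m}$ denote expectation over one controller step, from $(x,m)$ to $(x',m')$. Then
$$\mathbb E_{x,m}\,g(x',m')=g(x,m),\qquad \mathbb E_{x,m}\,b(x',m')-b(x,m)=g(x,m)-r(x,a(m)).\tag{1}$$

Fix $\epsilon\le1/4$ with $1/\epsilon$ an integer. The functions $V^*$ and $g(\cdot,m)$ are 1-Lipschitz in the $\ell_1$ norm, and $X$ is compact. Take a finite $\epsilon/3$-net of $X$ and an $\epsilon/3$-optimal controller for each of its points. Their disjoint union is a controller with
$$\max_{m}g(x,m)\ge V^*(x)-\epsilon\qquad\text{for all }x\in X.\tag{2}$$
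We use this controller throughout Section 4.

## 3 Example: A Discounted Surrogate Fails

Discounted objectives are continuous and have optimal belief policies, so it is natural to try a discount factor near 1. This section shows that doing so can lose all of the long-run reward.

A machine receives a part that is faulty with probability $1/2$. It runs the part and earns 1 per step. At each step, the run ends with probability $1/4$ for a good part and $1/2$ for a faulty one. The agent sees only when the run ends. It then spends one step on one of two actions:

- *Service* earns 0 and loads a new part.
- *Skip* earns 1 and loads a new part if the old one was good. If it was faulty, the machine breaks and earns 0 thereafter.

Always servicing has average reward $3/4$.

After a run of length $n$, the odds of a faulty part are $3(2/3)^n$. Under discount factor $\delta$, skipping is strictly better whenever the probability of a fault is at most $1-\delta$. A discount-optimal policy therefore skips after every sufficiently long run. The machine breaks almost surely, and the average reward is 0 for every $\delta<1$.

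Thus a belief policy must control how small risks accumulate over time, without being able to count time.

## 4 Near-Optimality of Belief Policies

This section proves our main result.

**Theorem 2.** *For every finite POMDP and every $\epsilon>0$, there is a belief policy $\pi$ such that*
$$V^\pi(x)\ge\underline V^\pi(x)\ge V^*(x)-\epsilon\qquad\text{for all }x\in X.$$
*At each belief, $\pi$ mixes at most two actions.*

The first two subsections establish the modulus of continuity and derive a risk function from it. The third builds a belief policy that secures one reward threshold. The fourth combines the thresholds.

### 4.1 Continuity in Mean

Under the controller, $G_t=g(x_t,m_t)$ is a bounded martingale. Its limit $G_\infty$ is an objective on infinite observation sequences. The next lemma controls how quickly a prefix determines it.

**Lemma 3.** *There are $\theta\in(0,1)$ and finitely many quadratic forms $Q_i$ on $\mathbb R^{S\times M}$ such that $D=\sum_i|Q_i|^{1/2}$ satisfies, for all $(x,m)$,*
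$$\mathbb E_{x,m}D(x',m')\le\theta D(x,m),\qquad \mathbb E_{x,m}\big|g(x',m')-g(x,m)\big|\le D(x,m).$$

In particular, $\mathbb E|G_\infty-G_t|\le\theta^tD(x_0,m_0)/(1-\theta)$.

*Proof.* For a word $\sigma=o_1\cdots o_n$, put $N_\sigma=N_{o_1}\cdots N_{o_n}$. Define the quadratic forms
$$Q_{\sigma,o}(y)=(yN_{\sigma o}g)\,|yN_\sigma|-(yN_\sigma g)\,|yN_{\sigma o}|.$$
Their span $\mathcal Q$ is finite-dimensional. It is closed under $Q\mapsto Q(\,\cdot\,N_\tau)$, because $Q_{\sigma,o}(yN_\tau)=Q_{\tau\sigma,o}(y)$.

*Pointwise decay.* Let $y$ be a probability vector. Put $p(\tau)=|yN_\tau|$, and put $G(\tau)=yN_\tau g/p(\tau)$ when $p(\tau)>0$. Along observations drawn from $p$, the values of $G$ form a bounded martingale $(G_n)$. We have
$$Q_{\sigma,o}(yN_\tau)=p(\tau\sigma)\,p(\tau\sigma o)\,\big(G(\tau\sigma o)-G(\tau\sigma)\big),$$
read as 0 when $p(\tau\sigma o)=0$. If $\sigma$ has length $l$, the Cauchy–Schwarz inequality gives
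$$\sum_{\tau\in O^n}|Q_{\sigma,o}(yN_\tau)|^{1/2}\le\big(\mathbb E|G_{n+l+1}-G_{n+l}|\big)^{1/2}\longrightarrow0.$$
The square root is subadditive, so the same sum tends to 0 for every $Q\in\mathcal Q$.

*A uniform horizon.* A quadratic form that vanishes on all probability vectors is zero. Hence there are probability vectors $y_1,\dots,y_k$ and a basis $\alpha_1,\dots,\alpha_k$ of $\mathcal Q$ such that
$$Q=\sum_jQ(y_j)\,\alpha_j\qquad\text{for all }Q\in\mathcal Q.$$
Let $q=\sum_j|\alpha_j|^{1/2}$. Applying this identity to each form $\alpha_i(\,\cdot\,N_\tau)$ gives
$$q(yN_\tau)\le\sum_jq(y_jN_\tau)\,|\alpha_j(y)|^{1/2}.$$
By pointwise decay at the finitely many $y_j$, there is one horizon $H\ge1$ such that
$$\sum_{\tau\in O^H}q(yN_\tau)\le q(y)/2\qquad\text{for all }y.$$

*One-step form.* Let $\theta=2^{-1/H}$ and
$$D(y)=|O|\sum_{t<H}\theta^{-t}\sum_{\tau\in O^t}q(yN_\tau).$$
This function has the stated form, and the choice of $H$ gives $\sum_oD(yN_o)\le\theta D(y)$. Since $D$ is positively homogeneous of degree one, this is the first inequality.

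For the second, let $\varnothing$ be the empty word. On probability vectors $|Q_{\varnothing,o}|\le1$, so the basis identity gives $|Q_{\varnothing,o}|^{1/2}\le q$. At $y=(x,m)$, therefore,
$$\mathbb E_{x,m}\big|g(x',m')-g(x,m)\big|=\sum_o|Q_{\varnothing,o}(y)|\le|O|\,q(y)\le D(y).\qquad\square$$

### 4.2 Continuity Implies Decaying Risk

Fix $\zeta\in(0,1)$ so small that $\kappa=\theta/(1-\zeta)+\zeta<1$.

**Definition (Risk).** For a threshold $c\le1$, let
$$F_c(x,m)=\min\Big\{1,\ \frac{D(x,m)}{\zeta^2\,(g(x,m)-c)}\Big\}\quad\text{if }g(x,m)>c,$$
and let $F_c(x,m)=1$ otherwise. The *risk* of a belief is $F_c(x)=\min_mF_c(x,m)$. Put $\Lambda_c(x)=-\log F_c(x)\in[0,\infty]$.

**Lemma 4.** *If $F_c(x,m)<1$, then $g(x,m)>c$ and $\mathbb E_{x,m}F_c(x',m')\le\kappa F_c(x,m)$.*

*Proof.* The first claim is part of the definition. Let $z=g(x,m)-c$. By Lemma 3 and Markov's inequality, the gain moves by more than $\zeta z$ with probability at most $D(x,m)/(\zeta z)=\zeta F_c(x,m)$. On that event, use $F_c\le1$. Off that event,
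$$F_c(x',m')\le\frac{D(x',m')}{\zeta^2(1-\zeta)z},$$
and the right side has expectation at most $\theta F_c(x,m)/(1-\zeta)$. $\square$

A policy that always picks the least risky memory state might switch memory states forever and collect little reward. The next lemma limits how fast any policy can reduce risk. We prove it in Appendix A. Let $d=|S|^3+1$.

**Lemma 5.** *For every $c$ and every integer $J\ge1$, there is a constant $C_J$ with the following property. If $x_0,\dots,x_J$ are consecutive beliefs of positive risk, under any actions, then for every $K>0$,*
$$\sum_{t<J}\min\{\Lambda_c(x_{t+1})-\Lambda_c(x_t),\,K\}\le d\,(C_J+K).$$

What matters is that the coefficient of $K$ does not depend on $J$.

### 4.3 Decaying Risk Implies a Belief Policy

**Lemma 6.** *For every $c\le1$, there are a belief policy $\pi_c$ that mixes at most two actions, a set $X_c\subseteq X$, a function $\Psi_c\ge0$ on $X$, and constants $C,\alpha,\eta>0$ such that:*

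*(a) $\Psi_c\le CF_c^{\alpha}$ on $X$, and $\Psi_c>2$ outside $X_c$.*

*(b) For $x\in X_c$, one step of $\pi_c$ gives $\mathbb E\,\Psi_c(x')\le(1-\eta)\Psi_c(x)$.*

*(c) Under $\pi_c$ from any belief, almost every play that stays in $X_c$ satisfies $\liminf_n\frac1n\sum_{t<n}r(x_t,a_t)\ge c-\epsilon$.*

The policy will pick a memory state by weighing its bias against its risk. The weight on the bias is proportional to the policy's own future shortfall below $c$.

*Proof.* We drop the subscript $c$ from $F$ and $\Lambda$.

**Constants.** Choose $L>0$ with $\kappa+e^{-L}<1$, and define $\rho>0$ by $\kappa+e^{-L}=e^{-2\rho}$. Choose $J\ge2dB/\epsilon^2$, and then choose $W\ge2d(C_J+L)/(J\epsilon^2)$. With $K=L+WB$, we have
$$d(C_J+K)/J\le W\epsilon^2.\tag{3}$$
Put $R=B^2W^2/(2\rho)$ and $T=4R/\rho$. Let $X_c=X^0\cup X^1$, where
$$X^0=\{x:F(x)=0\},\qquad X^1=\{x:0<F(x)<e^{-WB}\}.$$

**The policy.** Outside $X_c$, play a fixed action. On $X^0$, play $a(m)$ for an $m$ that maximizes $b(x,m)$ subject to $F(x,m)=0$. By Lemma 4, the play then never leaves $X^0$.

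For $w\in[0,W]$ and $x\notin X^0$, define
$$h_w(x)=\max_m\Big[w\,b(x,m)-\log\frac{F(x,m)}{F(x)}\Big],$$
and put $h_w=0$ on $X^0$. Then $0\le h_w\le WB$, and $h_w$ is $B$-Lipschitz in $w$. Call a maximizing $m$ *$w$-greedy*. For $x\in X^1$, every $w$-greedy $m$ satisfies
$$F(x,m)\le e^{WB}F(x)<1.\tag{4}$$

We claim that there are a function $U:X\to[0,1]$, zero outside $X^1$, and distributions $\mu_x\in\Delta(M)$ such that for all $x\in X^1$:

- $\mu_x$ is supported on $w(x)$-greedy memory states, where $w(x)=W\,(c-U(x))^+$;
- $(1+T)\,U(x)=\sum_m\mu_x(m)\big[r(x,a(m))+T\,\mathbb E_{x,m}U(x')\big]$.

To see this, consider the compact convex set $\prod_{x\in X^1}\big([0,1]\times\Delta(M)\big)$ with the product topology. Map $(U,\mu)$ to the set of pairs $(\tilde U,\tilde\mu)$ in which $\tilde\mu$ meets the first condition for $U$, and $(1+T)\tilde U$ is the right side of the second. The values of this map are nonempty and convex. Its graph is closed, because each condition is closed and involves finitely many coordinates. The Kakutani–Fan–Glicksberg theorem gives a fixed point.

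The second condition expresses one real number as a convex combination of others. So we may shrink each $\mu_x$ to at most two points without changing $U$. On $X^1$, the policy $\pi_c$ draws $m\sim\mu_x$ and plays $a(m)$.

**A drift inequality.** Fix $x\in X^1$ and let $w=w(x)$. Write $\mathbb E$ for expectation over one step of $\pi_c$, $\bar r$ for the expected reward of that step, and $\Delta f=f(x')-f(x)$. The equation for $U$ reads
$$T\,\mathbb E\,\Delta U=U(x)-\bar r.\tag{5}$$

Let $Z=\min\{\Delta\Lambda,K\}$. For a $w$-greedy $m$ and each successor $(x',m')$,
$$Z+h_w(x')-h_w(x)\ \ge\ w\big(b(x',m')-b(x,m)\big)-\log\Big(\frac{F(x',m')}{F(x,m)}+e^{-L}\Big).$$
There are two cases to check.

- If $Z=\Delta\Lambda$, use $m'$ as a candidate in the maximum that defines $h_w(x')$.
- If $Z=K$, the left side is at least $L+WB-w\,b(x,m)$, because $h_w(x)\le w\,b(x,m)$. This quantity is at least the right side.

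Now take expectations. By (1), (4), Lemma 4 and Jensen's inequality,
$$\mathbb E\big[Z+h_w(x')-h_w(x)\big]\ge2\rho+w\,(c-\bar r).\tag{6}$$

Let $\phi(v)=\frac W2\big((c-v)^+\big)^2$, and define the bounded nonnegative function
$$\Gamma(x)=h_{w(x)}(x)+T\phi(U(x))+R\,U(x)^2\qquad(x\in X).$$
We estimate its three terms.

- The weight changes by at most $W|\Delta U|$. Hence
$$h_{w(x')}(x')\ge h_w(x')-BW|\Delta U|\ge h_w(x')-\rho/2-R(\Delta U)^2.$$
- The function $\phi$ is convex and $\phi'(U(x))=-w$. By (5),
$$T\,\mathbb E\,\Delta\phi(U)\ge-w\,(U(x)-\bar r).$$
- By (5), $|\mathbb E\,\Delta U|\le1/T$. Hence
$$R\,\mathbb E\,\Delta(U^2)\ge R\,\mathbb E(\Delta U)^2-2R/T=R\,\mathbb E(\Delta U)^2-\rho/2.$$

Combining these with (6) shows that $Y=Z+\Delta\Gamma$ satisfies
$$\mathbb E\,Y\ge\rho+W\big((c-U(x))^+\big)^2.\tag{7}$$

**Parts (a) and (b).** We have $Z\le K$ and $e^{-Z}\le1+F(x')/F(x)$. By (4) and Lemma 4, $\mathbb E\,e^{-Z}\le1+e^{WB}$. Since $\Gamma$ is bounded, $\mathbb E\,e^{|Y|}$ is bounded uniformly over $x\in X^1$.

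The inequality $e^{-\alpha Y}\le1-\alpha Y+\alpha^2Y^2e^{\alpha|Y|}$ and (7) then give an $\alpha\in(0,1/2]$ such that $\mathbb E\,e^{-\alpha Y}\le1-\alpha\rho/2$ on all of $X^1$. Set
$$\eta=\alpha\rho/2,\qquad \Psi_c=C\,F^{\alpha}e^{-\alpha\Gamma}.$$
Outside $X_c$ we have $F\ge e^{-WB}$, so (a) holds for large $C$. On $X^1$ we have $\Psi_c(x')\le e^{-\alpha Y}\Psi_c(x)$, which gives (b). On $X^0$, both sides of (b) vanish.

**Part (c).** We use the strong law for martingale differences with bounded second moments.

Suppose that the play enters $X^0$. Let $\bar b(x)=\max\{b(x,m):F(x,m)=0\}$. By (1) and Lemma 4, the reward plus $\mathbb E\,\Delta\bar b$ exceeds $c$ at every later step. Since $\bar b$ is bounded, the average reward has limit inferior at least $c$, almost surely.

Suppose instead that the play stays in $X^1$. The increments of $\Gamma$ telescope. Lemma 5, applied to consecutive blocks of $J$ steps, and (3) give
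$$\limsup_n\frac1n\sum_{t<n}Y_t=\limsup_n\frac1n\sum_{t<n}Z_t\le W\epsilon^2.$$
By (7) and the strong law, the averages of $\big((c-U(x_t))^+\big)^2$ almost surely have limit superior at most $\epsilon^2$. By Cauchy–Schwarz, the averages of $U(x_t)$ have limit inferior at least $c-\epsilon$.

Finally, (5) says that
$$U(x_t)-r(x_t,a_t)-T\big(U(x_{t+1})-U(x_t)\big)$$
is a bounded martingale difference while the play is in $X^1$. So the averages of $U(x_t)-r(x_t,a_t)$ tend to 0 almost surely. This proves (c). $\square$

### 4.4 Combining Thresholds

*Proof of Theorem 2.* Give a score to each threshold $c\in\{-\epsilon,0,\epsilon,\dots,1-\epsilon\}$ and to each memory state $m$:
$$\Theta_c(x)=c-\Psi_c(x),\qquad \Theta_m(x)=g(x,m)-3\epsilon-\epsilon\,D(x,m)/\bar D.$$
Here $\bar D=1+\max_{x,m}D(x,m)$. Let $\Theta(x)\in[-1,1]$ be the highest score.

At belief $x$, the policy $\pi$ selects an option with the highest score, breaking ties in a fixed order. It plays $\pi_c(x)$ if it selects a threshold $c$, and $a(m)$ if it selects a memory state $m$. This is a belief policy that mixes at most two actions.

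*If $\pi$ selects $c$,* then $\Psi_c(x)\le2$, so $x\in X_c$. Let $\eta$ be the least of the finitely many constants from Lemma 6(b). Then
$$\mathbb E\,\Theta(x')\ge\mathbb E\,\Theta_c(x')\ge\Theta(x)+\eta\,\Psi_c(x).$$

*If $\pi$ selects $m$,* then (1) and Lemma 3 give
$$\mathbb E\,\Theta(x')\ge\mathbb E_{x,m}\Theta_{m'}(x')\ge\Theta(x)+\epsilon(1-\theta)D(x,m)/\bar D.$$
In this case $D(x,m)$ exceeds a constant $D_0>0$ that does not depend on $x$ or $m$. Indeed, take the threshold $c$ with $g(x,m)-2\epsilon<c\le g(x,m)-\epsilon$. Then $F_c(x)\le D(x,m)/(\zeta^2\epsilon)$. For small enough $D_0$, the bound $D(x,m)\le D_0$ would give $\Psi_c(x)\le\epsilon$ by Lemma 6(a). This would give $\Theta_c(x)>\Theta_m(x)$, contrary to the selection of $m$.

Thus $\Theta(x_t)$ is a bounded submartingale. It converges almost surely, and the sum of its conditional drifts is almost surely finite. Two facts follow, almost surely:

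- The policy selects memory states only finitely often.
- The thresholds $c_t$ that it selects afterwards satisfy $\Psi_{c_t}(x_t)\to0$.

So $c_t=\Theta(x_t)+\Psi_{c_t}(x_t)$ converges. It takes finitely many values, and hence eventually equals $c_\infty=\lim_t\Theta(x_t)$.

Fix a time $t_0$ and a threshold $c$. On the event that $c$ is selected at all times from $t_0$ on, the play follows $\pi_c$ from $x_{t_0}$ and stays in $X_c$. Lemma 6(c) applies to each of these countably many events. Therefore the average of $r(x_t,a_t)$ almost surely has limit inferior at least $c_\infty-\epsilon$. Using (2),
$$\underline V^\pi(x)\ge\mathbb E[c_\infty]-\epsilon\ge\Theta(x)-\epsilon\ge\max_mg(x,m)-5\epsilon\ge V^*(x)-6\epsilon.$$
Since $\epsilon$ can be taken arbitrarily small, the theorem follows. $\square$

## 5 Theorem Applications

This section applies Theorem 2 to three other criteria. We write $\pi$ for the policy that it provides.

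### 5.1 Observed Rewards

In reinforcement learning, the agent usually sees its rewards. In that case, $\pi$ meets the pathwise criterion of Venel and Ziliotto and of Chatterjee et al.

**Proposition 7.** *Suppose that each reward is determined by the action and the ensuing observation.*[^1] *Then, from every belief $x$,*
$$\mathbb E^\pi\Big[\liminf_n\frac1n\sum_{t<n}r(s_t,a_t)\Big]\ge V^*(x)-\epsilon.$$

*Proof.* The terms $r(s_t,a_t)-r(x_t,a_t)$ are bounded martingale differences with respect to the agent's history. Their averages tend to 0 almost surely, so the left side equals $\underline V^\pi(x)$. $\square$

[^1]: This is the only place where we assume that rewards are observed.

### 5.2 All Long Horizons

Section 3 showed that discount-optimal policies can be poor for average reward. In contrast, $\pi$ is good for both objectives.

**Proposition 8.** *From each initial belief, $\pi$ is $2\epsilon$-optimal for the $n$-step average for all large $n$. It is also $2\epsilon$-optimal for the normalized discounted reward for all discount factors close to 1.*

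*Proof.* The Cesàro means of the expected rewards have limit inferior at least $V^*(x)-\epsilon$. The same then holds for their Abel means. By Theorem 1, both families of optimal values converge to $V^*(x)$. $\square$

### 5.3 Reachability and Safety

Let $S_1,\dots,S_k\subseteq S$, and consider a Boolean combination of the events "the play visits $S_i$". Extend the hidden state with the set of indices visited so far.

**Proposition 9.** *Some belief policy of the extended POMDP satisfies the combination with probability within $\epsilon$ of optimal.*

*Proof.* Give reward 1 when the current set of indices satisfies the combination, and reward 0 otherwise. On every play, the reward eventually equals the indicator of the objective. By dominated convergence, the value of any policy is its probability of success. Apply Theorem 2. $\square$

## 6 Conclusion

This work shows that the current belief and a coin suffice for near-optimal average reward in every finite POMDP.

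**Deterministic Policies.** Randomization enters only through the fixed point in Lemma 6. Whether it can be removed remains open, as does Proposition 7 for hidden rewards.

**Computation.** Theorem 2 is an existence result. Approximating $V^*$ is undecidable (Madani, Hanks, and Condon 2003), and we give no algorithm. The theorem shows that a planner or learner loses no value by restricting its search to randomized belief policies.

## References

- Åström, K. J. 1965. Optimal control of Markov processes with incomplete state information. *J. Math. Anal. Appl.* 10.
- Blackwell, D. 1956. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.* 6.
- Chatterjee, K.; Saona, R.; and Ziliotto, B. 2022. Finite-memory strategies in POMDPs with long-run average objectives. *Math. Oper. Res.* 47. Preprint: The complexity of POMDPs with long-run average objectives, arXiv:1904.13360.
- Hsu, S.-P.; Chuang, D.-M.; and Arapostathis, A. 2006. On the existence of stationary optimal policies for partially observed MDPs under the long-run average cost criterion. *Systems & Control Letters* 55.
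- Madani, O.; Hanks, S.; and Condon, A. 2003. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence* 147.
- Mertens, J.-F.; and Neyman, A. 1981. Stochastic games. *Int. J. Game Theory* 10.
- Platzman, L. K. 1980. Optimal infinite-horizon undiscounted control of finite probabilistic systems. *SIAM J. Control Optim.* 18.
- Rosenberg, D.; Solan, E.; and Vieille, N. 2002. Blackwell optimality in Markov decision processes with partial observation. *Ann. Statist.* 30.
- Ross, S. M. 1971. On the nonexistence of ε-optimal randomized stationary policies in average cost Markov decision models. *Ann. Math. Statist.* 42.
- Sondik, E. J. 1978. The optimal control of partially observable Markov processes over the infinite horizon: discounted costs. *Oper. Res.* 26.
- Venel, X.; and Ziliotto, B. 2016. Strong uniform value in gambling houses and partially observable Markov decision processes. *SIAM J. Control Optim.* 54.
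- Yang, C.; Littman, M.; and Carbin, M. 2023. Computably continuous reinforcement-learning objectives are PAC-learnable. *AAAI*. arXiv:2303.05518.

## A Proof of Lemma 5

**Linear forms have few scales.** Let $\mathcal L$ be a finite set of linear forms on $\mathbb R^n$. We claim that there is a constant $C\ge1$ such that, for every $z\in\mathbb R^n$, the set
$$\{\log|\ell(z)|:\ell\in\mathcal L,\ \ell(z)\ne0\}$$
is covered by $n$ intervals of length $\log C$.

List the forms in increasing order of $|\ell(z)|$. Keep each form that is not in the span of its predecessors, so that at most $n$ are kept. A nonzero form $\ell$ is a linear combination of the forms kept up to its position. If $\ell^*$ is the last of these, then
$$|\ell^*(z)|\le|\ell(z)|\le C\,|\ell^*(z)|.$$
Here $C$ bounds the sum of absolute coefficients over the finitely many ways to express a member of $\mathcal L$ through an independent subset of $\mathcal L$. It does not depend on $z$. This proves the claim.

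**Risks have few scales.** Each of $x_0,\dots,x_J$ is proportional to $x_0P$, where $P$ is one of the finitely many products of at most $J$ matrices $P_{a,o}$. By homogeneity, its risk is either 1 or
$$\frac{D(y)}{\zeta^2\,(yg-c|y|)},\qquad\text{with }y=(x_0P,m)\text{ for some }m.$$
The denominator comes from a finite set of linear forms in $x_0\in\mathbb R^{S}$. The numerator is within a constant factor of $\max_i|Q_i(y)|^{1/2}$. Each $Q_i(y)$ comes from a finite set of linear forms in $x_0\otimes x_0\in\mathbb R^{S\times S}$.

By the claim, the numbers $\Lambda_c(x_0),\dots,\Lambda_c(x_J)$ lie in $d=|S|^3+1$ intervals. The length $C_J$ of these intervals does not depend on $x_0$.

**Summation.** Extend each interval to the left by $K$, and let $I$ be the union of the extended intervals. Let $\psi(v)$ be the Lebesgue measure of $I\cap(-\infty,v]$. For $v$ and $v'$ in the original intervals,
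$$\min\{v'-v,\,K\}\le\psi(v')-\psi(v).$$
When $v'>v$, this holds because $[v'-K,v']\subseteq I$. When $v'\le v$, it holds because $\psi$ is 1-Lipschitz. Summing over $t$ bounds the left side of Lemma 5 by the measure of $I$, which is at most $d(C_J+K)$. $\square$
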